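# SARSA Routing at Every Temperature: Sharp Traffic Stability and Rates of Weight Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study routing over parallel servers with unknown rates, where a softmax policy is driven by a linear approximation of the action value. Wu, Yu, Zhang and Jin stated that semi-gradient SARSA stabilizes the traffic and makes the weights converge whenever the system is stabilizable. We show that the second claim fails. For every temperature and discount factor, there is a system meeting their assumptions whose weights oscillate forever with probability arbitrarily close to one. We then prove joint convergence for two modified algorithms at every temperature, discount factor and stabilizable load, with no small-Lipschitz or monotonicity condition. One uses an eligibility trace. The other keeps the one-step update and restarts it finitely often. In both, the weights converge almost surely at rate $k^{-1/2}$ up to logarithms, and the limit obeys an explicit approximation bound. Throughout learning, the queue length has the best tail exponent that any routing rule can achieve.

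## I. Introduction

### A. Motivation

A router that learns online changes the queues that generate its data. Poor weights create long queues, and long queues create large weight updates. A useful guarantee must therefore cover the traffic and the weights together.

Wu, Yu, Zhang and Jin [1] posed this problem for semi-gradient SARSA (SGS) over parallel servers. Their Theorem 1 asserts bounded mean traffic and almost sure convergence of the weights, without a rate. Its proof takes the temperature small in the stability argument, and the Lipschitz constant of the policy small in the convergence argument. Neither condition is among its hypotheses, and lowering the temperature tends to increase that constant. This raises two questions:

1. Does SGS converge under the stated hypotheses?
2. Can an on-policy algorithm achieve joint convergence at every temperature and load, and how fast?

### B. Related Work

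On finite state spaces, linear SARSA converges when the policy has a small Lipschitz constant [2], [3]. For large constants, Zhang et al. [4] prove convergence to a bounded region. On unbounded state spaces, Li, Luo and Zhang [5] obtain almost sure rates $k^{-\beta}$, $\beta<1/2$, for general stochastic approximation. They assume a uniform drift condition, updates of linear growth, and a mean field that points toward a unique root.

For policy optimization in queues, Comte et al. [6] prove local convergence near a nondegenerate optimum. Murthy et al. [7] give global performance bounds for natural policy gradient, using a known stabilizing policy in large states. Wang, Zhang and Ying [8] reach approximate stationary points under a stability assumption. Tadić [9] obtains convergence of stochastic gradient search to a point through a Łojasiewicz inequality, which we do not require.

Among negative results, Gordon [10] exhibited chattering of $\varepsilon$-greedy SARSA. Asadi and Littman [11] found multiple fixed points and unstable estimates for tabular Boltzmann SARSA. Chen [12] proved that greedy Monte Carlo optimistic policy iteration can approach a periodic orbit. We know of no earlier proof of persistent oscillation for softmax SARSA with decreasing step sizes.

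### C. Methodology and Contribution

We construct one Lyapunov function for all admissible weights, so that stability does not depend on how learning proceeds. We then reduce each learning recursion to a perturbed Euler scheme. The contributions are:

1. Exponential moment bounds during learning, with the optimal exponent.
2. Global almost sure convergence of the weights, with rates and approximation bounds, for bases of polynomial growth (Theorem 1). Rates and approximation errors were left open in [1].
3. A counterexample to [1, Theorem 1], which shows that the algorithm must be changed (Theorem 2).

Section II gives the model and the algorithms. Section III proves the main result, Section IV gives the counterexample, and Section V concludes.

## II. Modeling and Formulation

### A. System modeling

Jobs arrive as a Poisson process of rate $\lambda$ at $N$ exponential servers with rates $\mu_n>0$ and infinite buffers. Put $\mu=\sum_n\mu_n$ and $\rho=\lambda/\mu$. The system is *stabilizable* if $\rho<1$, which we assume throughout.

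Let $x[k]\in\mathbb Z_{\ge0}^N$ be the state at the $k$-th transition epoch $t_k$. Let $a[k]$ be the server designated for an arrival, and put $y[k]=(x[k],a[k])$. Write $|x|=\sum_nx_n$ and $\Lambda(x)=\lambda+\sum_n\mu_n\mathbb I_{\{x_n>0\}}$. From $(x,a)$, the state jumps to $x+e_a$ with probability $\lambda/\Lambda(x)$, and to $x-e_n$ with probability $\mu_n\mathbb I_{\{x_n>0\}}/\Lambda(x)$. The holding time is exponential with rate $\Lambda(x)$, independently of the jump.

The traffic is *stochastically bounded* if, for some $B$ independent of the initial state,
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathsf E|x(s)|\,ds\le B.\tag{1}$$
The parity of $|x[k]|$ alternates, so convergence in distribution must refer to the average over two consecutive epochs. Below, $B$ denotes a finite constant that may change between occurrences.

### B. MDP formulation

The one-step cost is $c[k+1]=C(x[k+1])(t_{k+1}-t_k)$, with conditional mean $\bar c(y[k])$. Fix a discount factor $\gamma\in(0,1)$ and a temperature $\iota>0$. For weights $w=(w_{n,j})\in\mathbb R^D$, let
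$$v_n(i;w)=G(i)+\sum_jw_{n,j}\phi_{n,j}(i),$$
$$\hat Q_w(x,a)=\sum_nv_n(x_n+\mathbb I_{\{n=a\}};w),\qquad \pi_w(a|x)\propto e^{-\hat Q_w(x,a)/\iota}.$$
Here $G$ is an optional fixed term, and $G=0$ is the architecture of [1]. Write $\phi=\nabla_w\hat Q_w$. The weights lie in a compact box $K$ with nonempty interior, and $\Pi$ is the projection onto $K$.

**Assumption 1.** The functions $C$, $G$ and $\phi_{n,j}$ have polynomial growth. For every $n$, the increment $I_n(i;w)=v_n(i+1;w)-v_n(i;w)$ tends to $\infty$ as $i\to\infty$, uniformly in $w\in K$.

With $G=0$, the increment condition holds if each server has a basis function whose increments diverge and dominate the others, and $K$ keeps its weight positive. This covers the experimental basis of [1], as well as cubic and higher powers, which [1] excludes. Any other basis of polynomial growth is covered by taking $G(i)=\max(i-i_0,0)^q$, with $q$ large and $i_0$ arbitrary. Some such condition is needed: a linear basis with $G=0$ ignores queue lengths and can overload a slow server.

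Let $P_w$ be the kernel of $y[k]$ under $\pi_w$. The action value and its entropy-regularized version are
$$Q_w=\sum_{k\ge0}\gamma^kP_w^k\bar c,\qquad Q^{\rm s}_w=Q_w+\iota\sum_{k\ge1}\gamma^kP_w^k\log\pi_w.$$
For a stationary policy $\pi$, define
$$\sigma_\pi(y)=\sum_{k\ge0}\gamma^k\Pr\nolimits^\pi(y[k]=y\mid x[0]=0),\qquad J(\pi)=\sum_y\sigma_\pi(y)(\bar c+\iota\log\pi)(y).$$
We abbreviate $J(w)=J(\pi_w)$ and $\sigma_w=\sigma_{\pi_w}$. The objective $J$ differs from the discounted cost by at most $\iota\log N/(1-\gamma)$.

### C. Learning algorithms

Draw $a[0]$ from $\pi_{w[0]}(\cdot|x[0])$ and $a[k+1]$ from $\pi_{w[k]}(\cdot|x[k+1])$. The temporal-difference error is
$$\Delta_k=c[k+1]+\gamma\hat Q_{w[k]}(y[k+1])-\hat Q_{w[k]}(y[k]).$$
SGS adds $\alpha_k\Delta_k\phi(y[k])$ to the weights. It shortens this step only if a leading weight would fall below a floor $w_l>0$.

Our two algorithms have the form
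$$\theta[k+1]=\theta[k]+\alpha_k\Gamma\,(Y_k+w[k]-\theta[k]),\qquad w[k]=\Pi\theta[k].\tag{2}$$
Both use a fixed *tilt* $\zeta\in\mathbb R^D$, which can be drawn once from an arbitrarily small ball. Neither uses $\lambda$ or $\mu_n$. Put
$$r_k=\sqrt{\log\log(k+16)/(k+16)}.$$

**Trace SARSA (TS).** Take $\Gamma=I$ and $\alpha_k=\log(k+3)/(k+3)$. Let $\chi_k=\mathbb I_{\{x[k]=0\}}$ and $\psi_w(x,a)=\phi(x,a)-\sum_b\pi_w(b|x)\phi(x,b)$. Starting from $m_{-1}=0$ and $z_{-1}=0$, set
$$m_k=\gamma m_{k-1}+\chi_k,\qquad z_k=\gamma z_{k-1}+m_k\psi_{w[k]}(y[k]),$$
$$Y_k=\big(\Delta_k+\gamma\iota\log\pi_{w[k]}(a[k+1]|x[k+1])\big)z_k+\chi_k\zeta.$$
Each step costs $O(D)$ operations, and the mean update is a policy gradient. The design combines the known equivalence of soft Q-learning and policy gradient [13] with emphatic traces [14].

**Restarted SARSA (RS).** Take $Y_k=\Delta_k\phi(y[k])+\zeta$ and run trials $j=1,2,\dots$ as follows.

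1. Hold the weights until the system is next empty, and reset the trial clock to $k=0$.
2. Draw $(\theta[0],\Gamma,k_0)$ independently of the past, from a fixed law with full support on $\mathbb R^D\times GL_D(\mathbb R)\times\{2,3,\dots\}$.
3. Draw $a[0]$ and run (2) with $\alpha_k=1/(k+k_0)$. End the trial as soon as $\|\theta[k]-\theta[l]\|_\infty>jr_l$ for some $l<k$.

The test in step 3 only requires storing a running intersection of boxes. The idea of searching over gains comes from adaptive control [15], and that of tested random restarts from learning in games [16].

## III. Joint Convergence Guarantee

Let $d_w$ be the stationary law of $P_w$, whose existence is proved below.

**Theorem 1 (Joint convergence).** *Suppose that $\rho<1$ and Assumption 1 holds. Fix any $\gamma\in(0,1)$ and $\iota>0$. For Lebesgue-almost every $\zeta$ and every initial condition, TS and RS have the following properties.*

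*(i) For every $0<\nu<\log(1/\rho)$ there are $B<\infty$ and $\beta<1$ such that*
$$\mathsf E e^{\nu|x[k]|}\le B\big(1+\beta^ke^{\nu|x[0]|}\big)\quad\text{for all }k,\tag{3}$$
*and (1) holds. The range of $\nu$ is optimal, because every routing rule satisfies $\liminf_k\Pr(|x[k]|\ge i)\ge\rho^i$ for all $i$.*

*(ii) There is a random $w_\infty\in K$ with $\|w[k]-w_\infty\|=O(\varepsilon_k)$ a.s., where $\varepsilon_k=r_k\log k$ for TS and $\varepsilon_k=r_k$ for RS. The number of trials of RS has a geometric tail.*

*(iii) The average of the laws of $y[k]$ and $y[k+1]$ converges in total variation to $\mathsf E\,d_{w_\infty}$. For every $f$ of polynomial growth,*
$$\frac1k\sum_{l<k}f(y[l])=d_{w_\infty}f+O(\varepsilon_k)\quad\text{a.s.}$$

*(iv) Put $\tau=2\|\zeta\|\operatorname{diam}K$. For RS, with norms in $L^2(d_{w_\infty})$,*
$$(1-\gamma^2)\|\hat Q_{w_\infty}-Q_{w_\infty}\|^2\le\min_{w\in K}\|\hat Q_w-Q_{w_\infty}\|^2+\tau.\tag{4}$$
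*For TS, $w_\infty$ is a first-order stationary point of $\iota J(w)-\zeta^Tw$ on $K$. Define*
$$\mathcal E(w)=\min_{b(\cdot)}\sum_{x,a}\sigma_{w_\infty}(x,a)\big(Q^{\rm s}_{w_\infty}(x,a)-\hat Q_w(x,a)-b(x)\big)^2.$$
*Then, for every stationary $\pi$ with $\kappa_\pi=\sum_y\sigma_\pi(y)^2/\sigma_{w_\infty}(y)<\infty$,*
$$\mathcal E(w_\infty)\le\min_{w\in K}\mathcal E(w)+\tau,\qquad J(w_\infty)\le J(\pi)+\sqrt{\kappa_\pi\mathcal E(w_\infty)}.\tag{5}$$

The shift $b(x)$ removes errors that do not affect routing. The proof has three parts. Lemmas 1 and 2 control the traffic uniformly over $K$. Lemmas 3 and 4 identify the mean update and its zeros. We then analyze the two recursions.

### A. Stochastic Boundedness and Ergodicity

Let $\mathcal L_wW(x)$ be the expected one-step change of $W$ from $x$ under $\pi_w$.

**Lemma 1.** *For $0<\nu<\log(1/\rho)$ there are $\epsilon\in(0,1)$ and a function $W$ with $B^{-1}e^{\nu|x|}\le W(x)\le Be^{\nu|x|}$ such that*
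$$\mathcal L_wW\le-\epsilon W+B\,\mathbb I_{\{x=0\}}\quad\text{for all }w\in K.$$
*Consequently, (3) holds whenever each action is drawn from some $\pi_w$, with $w\in K$ depending arbitrarily on the past.*

*Proof:* Fix an integer $m$. For all $n$ and $a$,
$$\pi_w(a|x)\le\exp\big((I_n(x_n;w)-I_a(x_a;w))/\iota\big).$$
Assumption 1 therefore provides integers $0=R_0<\dots<R_m$ such that, for all $w\in K$ and $j<m$,
$$\min_nx_n\le R_j\quad\Longrightarrow\quad\sum_{a:\,x_a\ge R_{j+1}}\pi_w(a|x)\le1/m.$$
Define
$$g(i)=\frac{\#\{0\le j<m:R_j<i\}}m,\qquad W_0(x)=\exp\Big(\nu\sum_n\sum_{i=1}^{x_n}g(i)\Big).$$
The function $g$ is nondecreasing, $g(0)=0$, and $g(i)=1$ for $i>R_{m-1}$. Hence $W_0\ge1$ is comparable to $e^{\nu|x|}$.

Put $g_*=g(\min_nx_n)$. With probability at least $1-1/m$, the action satisfies $g(x_a+1)\le g_*+1/m$. Thus
$$\sum_a\pi_w(a|x)e^{\nu g(x_a+1)}\le e^{\nu g_*}+\delta_m,\qquad\delta_m=e^\nu(e^{\nu/m}-1+1/m).$$
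Let $U(x)=\sum_n\mu_n(1-e^{-\nu g(x_n)})$. Then
$$\lambda(e^{\nu g_*}-1)\le\rho e^\nu\mu(1-e^{-\nu g_*})\le\rho e^\nu U(x),$$
and so
$$\Lambda(x)\,\mathcal L_wW_0(x)/W_0(x)\le\lambda\delta_m-(1-\rho e^\nu)U(x).$$
If $|x|>R:=NR_{m-1}$, then $U(x)\ge\mu_{\min}(1-e^{-\nu})$. Since $\delta_m\to0$, a large $m$ gives
$$\mathcal L_wW_0\le-\epsilon_0W_0+b\,\mathbb I_{\{|x|\le R\}}$$
for some $\epsilon_0,b>0$ independent of $w$.

At $x\ne0$, a departure has probability at least $2p:=\mu_{\min}/(\lambda+\mu_{\min})$. Hence $\mathcal L_w(1-p^{|x|})\le-p^{|x|}$ there. The function $W=W_0+bp^{-R}(1-p^{|x|})$ is comparable to $W_0$ and has the required drift. Iterating the drift inequality gives (3). ∎

Call $f_w(y)$ *regular* if it is smooth in $w$, and if it and each of its $w$-derivatives are bounded by polynomials in $|x|$, uniformly on $K$. For example, $\bar c$, $\hat Q_w$, $\psi_w$ and $\log\pi_w$ are regular.

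**Lemma 2.** *For $w\in K$, the kernel $P_w$ is irreducible and positive recurrent, with period two. If $f$ is regular, then $d_wf_w$ is smooth in $w$, and $P_wf_w$ and $\sum_k\gamma^kP_w^kf_w$ are regular. Moreover, some regular $u$ solves*
$$u_w-P_wu_w=f_w-d_wf_w.\tag{6}$$

*Proof:* Irreducibility follows from $\pi_w>0$. The period is two because parity alternates and the empty state can recur in two steps. Let $T=\min\{k\ge1:x[k]=0\}$. Lemma 1, applied from epoch one, gives
$$\Pr\nolimits^w_y(T\ge t)\le\min\{1,Be^{\nu|x|}(1-\epsilon)^t\}.\tag{7}$$
This proves positive recurrence.

The expectation $\mathsf E^w_y[\mathbb I_{\{T=t\}}\sum_{k<t}f_w(y[k])]$ is a finite sum over paths, along which $|x[k]|\le|x|+t$. Since $\log\pi_w$ is regular, each of its derivatives is bounded by a polynomial in $|x|+t$ times $\Pr^w_y(T=t)$. By (7), these bounds sum over $t$ uniformly in $w$, and the sum has polynomial growth in $|x|$. Thus
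$$\mathcal U_wf(y)=\mathsf E^w_y\sum_{k<T}f_w(y[k])$$
is regular. The same differentiation of paths handles $P_wf_w$ and the discounted sum.

By regeneration,
$$d_wf_w=\frac{\sum_a\pi_w(a|0)\,\mathcal U_wf(0,a)}{\sum_a\pi_w(a|0)\,\mathcal U_w1(0,a)},\tag{8}$$
which is smooth. The function $u_w=\mathcal U_w(f-d_wf_w)$ satisfies $\sum_a\pi_w(a|0)u_w(0,a)=0$. Conditioning on the first step now gives (6). ∎

### B. Averaging and Regularity of the Mean Update

Let $s(w)=d_w\{x=0\}$, which is smooth and positive on $K$. Define
$$h(w)=d_w\big[\phi\,(\bar c+\gamma P_w\hat Q_w-\hat Q_w)\big],$$
$$H(w)=\begin{cases}s(w)(\zeta-\iota\nabla J(w))&\text{for TS},\\ h(w)+\zeta&\text{for RS}.\end{cases}$$
Call a random sequence *negligible* if its partial sums $S_k$ satisfy $\mathsf E\|S_k\|^4\le Bk^2$ and $S_k=O(kr_k)$ a.s. Let $\mathcal F_k$ be the history through $y[k]$ and $w[k]$.

**Lemma 3.** *Let $w[k]\in K$ be adapted, with actions drawn as in Section II-C. Suppose that*
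$$\|w[k+1]-w[k]\|_{L^8}\le B_0(k+1)^{-3/4}.$$
*Then $f_{w[k]}(y[k])-d_{w[k]}f_{w[k]}$ is negligible for every regular $f$. So is $Y_k-H(w[k])$, for either definition of $Y_k$. The moment constants depend on the weight sequence only through $B_0$.*

*Proof:* Call an adapted sequence *tame* if, for some $B$ and $q$,
$$\|b_k\|\le B\sum_{l\le k}\gamma^{k-l}(1+|x[l]|)^q.$$
The sequences $m_k$ and $z_k$ are tame, and so are products of tame sequences. By Lemma 1, tame sequences are bounded in every $L^p$.

Take $b$ tame and $u$ regular, and write $u_k=u_{w[k]}$ and $P_k=P_{w[k]}$. Then
$$\begin{aligned}b_kP_ku_k(y[k])-b_{k-1}u_k(y[k])={}&\big[b_ku_{k+1}(y[k+1])-b_{k-1}u_k(y[k])\big]\\&+b_k(u_k-u_{k+1})(y[k+1])\\&+b_k\big[P_ku_k(y[k])-u_k(y[k+1])\big].\end{aligned}\tag{9}$$
We show that each term on the right is negligible.

The first term telescopes, and its endpoint is $o(\sqrt k)$ a.s. by Borel–Cantelli. The second has $L^4$ norm $O((k+1)^{-3/4})$ by Hölder's inequality. Minkowski's inequality and Kronecker's lemma show that it is negligible.

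The third term is a martingale difference $M_k$ whose conditional moments of every order are tame. Burkholder's inequality gives the fourth-moment bound. Now take $b\equiv1$ in (9), with $u$ solving (6) for $f=(1+|x|)^q$. The fourth-moment bounds and Borel–Cantelli show that $f(y[k])$ has a.s. bounded time averages. The same then holds for every tame sequence, so
$$\sum_{l<k}\mathsf E[\|M_l\|^2\mid\mathcal F_l]=O(k)\quad\text{a.s.}$$

Truncate each coordinate of $M_k$ at $(k+1)^{1/4}$ and recenter it. The changes are a.s. summable because ninth moments are bounded. We use Freedman's inequality [17]: a martingale starting at zero with increments bounded by $b$ reaches $t$ while its predictable variation is at most $v$ with probability at most $\exp(-t^2/(2v+2bt))$. Apply it up to time $n=2^i$, with
$$b=2n^{1/4},\qquad v=\ell n,\qquad t=\ell\sqrt{n\log\log n}.$$
For each integer $\ell\ge3$, the resulting probabilities are summable in $i$. Hence every martingale difference with tame conditional moments is negligible, and so is (9).

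Taking $b\equiv1$ and using (6) proves the first assertion. The sequence $Y_k-\mathsf E[Y_k|\mathcal F_k]$ is also negligible, which settles RS.

For TS, put $A_w=Q_w^{\rm s}-\hat Q_w$ and $Z_w=\sum_j\gamma^jP_w^j(\psi_wA_w)$. Write $\simeq$ for equality up to a negligible sequence, and evaluate functions at $(w[k],y[k])$. The Bellman equation for $Q^{\rm s}_w$ and two applications of (9) give
$$\begin{aligned}\mathsf E[Y_k|\mathcal F_k]-\chi_k\zeta&=z_k(A-\gamma PA)\simeq(z_k-\gamma z_{k-1})A\\&=m_k(Z-\gamma PZ)\simeq(m_k-\gamma m_{k-1})Z=\chi_kZ.\end{aligned}$$
Differentiating paths as in Lemma 2 gives the policy gradient formula
$$\nabla J(w)=\sum_y\sigma_w(y)\big[(Q_w^{\rm s}+\iota\log\pi_w)\nabla\log\pi_w\big](y).$$
Here $\nabla\log\pi_w=-\psi_w/\iota$ has mean zero at each $x$, and $\iota\log\pi_w+\hat Q_w$ depends only on $x$. Therefore
$$-\iota\nabla J(w)=\sum_y\sigma_w(y)\psi_w(y)A_w(y)=\sum_a\pi_w(a|0)Z_w(0,a).\tag{10}$$
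Apply the first assertion to $\mathbb I_{\{x=0\}}(Z_w+\zeta)$, whose stationary mean is $H(w)$. ∎

The mean direction in (2) is $\Gamma F$, where
$$F(\theta)=H(\Pi\theta)+\Pi\theta-\theta.$$
Up to sign, this globally Lipschitz map is Robinson's normal map [18]. Call a zero *nondegenerate* if $F$ is smooth near it and has an invertible Jacobian there.

**Lemma 4.** *For almost every $\zeta$, the zero set of $F$ is nonempty and finite, and every zero is nondegenerate. For TS, the Jacobian at each zero has real, nonzero eigenvalues.*

*Proof:* The map $\theta\mapsto H(\Pi\theta)+\Pi\theta$ is continuous and bounded. By Brouwer's theorem, the compact zero set of $F$ is nonempty.

With $w=\Pi\theta$, the map $F$ is a positive multiple of $\zeta-\mathcal T(\theta)$, where
$$\mathcal T=\iota\nabla J(w)+(\theta-w)/s(w)\ \text{ for TS},\qquad \mathcal T=\theta-w-h(w)\ \text{ for RS}.$$
The map $\mathcal T$ is locally Lipschitz, and it is smooth off the hyperplanes containing the faces of $K$. The image of these hyperplanes is null. By Sard's theorem, so is the set of critical values. For all other $\zeta$, the zeros avoid the hyperplanes and are nondegenerate. They are thus isolated and finite in number.

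For TS, split the coordinates at a zero into those that $\Pi$ leaves free and those that it clips. The free components of $\zeta-\iota\nabla J$ vanish. The Jacobian is therefore block triangular. Its diagonal blocks are $-I$ and a principal submatrix of the symmetric matrix $-s\iota\nabla^2J$. ∎

### C. Proof of Theorem 1

**Step 1: Traffic.** Lemma 1 gives (3). Since $\Lambda\le\lambda+\mu$, Markov's inequality applied to $e^{-(\lambda+\mu)t_k}$ gives $\Pr(t_k\le t)\le\min\{1,e^{(\lambda+\mu)t}2^{-k}\}$. Also,
$$\mathsf E\int_0^t|x(s)|\,ds\le\frac1\lambda\sum_k\big(\mathsf E|x[k]|^2\big)^{1/2}\Pr(t_k\le t)^{1/2}.$$
Together with (3), these bounds give (1).

Under any routing rule, $|x[k]|$ increases with probability at least $\lambda/(\lambda+\mu)$. It can thus be coupled above the walk that moves up with this probability and otherwise moves down, or stays at zero. That walk converges to a law with tail $\rho^i$. This proves (i).

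**Step 2: Euler form.** In TS, $\theta[k+1]$ is a convex combination of $\theta[k]$ and $w[k]+Y_k$. Hence $\theta[k]$ is bounded in $L^8$, and Lemma 3 applies.

To analyze a trial of RS, fix its parameters, ignore the test, and freeze the weights if $\theta$ leaves a specified bounded set. Lemma 3 then applies, uniformly in $k_0$ and in bounded $\Gamma$.

In either case, put $S_k=\sum_{l<k}(Y_l-H(w[l]))$ and $\tilde\theta_k=\theta[k]-\alpha_k\Gamma S_k$. Before any freezing,
$$\tilde\theta_{k+1}=\tilde\theta_k+\alpha_k\Gamma F(\theta[k])+(\alpha_k-\alpha_{k+1})\Gamma S_{k+1}.$$
Both step sequences satisfy $0\le\alpha_k-\alpha_{k+1}\le\alpha_k\alpha_{k+1}$. Consequently,
$$\tilde\theta_{k+1}=\tilde\theta_k+\alpha_k\big(\Gamma F(\tilde\theta_k)+\omega_k\big),\qquad\|\omega_k\|\le B\big(\alpha_k\|S_k\|+\alpha_{k+1}\|S_{k+1}\|\big).\tag{11}$$
By Lemma 3, both $\omega_k$ and $\theta[k]-\tilde\theta_k$ are $O(\varepsilon_k)$ a.s. For $\alpha_k=1/(k+k_0)$, the fourth-moment bound also gives
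$$\Pr\Big(\sup_k\alpha_k\|S_k\|>\delta\Big)\le\sum_k\frac{Bk^2}{\delta^4(k+k_0)^4}\le\frac{B}{\delta^4k_0}.\tag{12}$$

**Step 3: Convergence of TS.** We argue pathwise, with a merit function of the kind used for normal-map methods in [19]. The sequence $\tilde\theta_k$ is bounded, because $F(\theta)+\theta$ and $\omega_k$ are bounded. Put $\Psi(w)=\iota J(w)-\zeta^Tw$.

Consider one step of (11), from $\theta$ to $\theta'=\theta+\alpha(F+\omega)$. Put $w=\Pi\theta$, $w'=\Pi\theta'$ and $q=w'-w=O(\alpha)$. The projection satisfies
$$\langle\theta'-\theta,q\rangle\ge\|q\|^2,\qquad\langle\theta'-w',q\rangle\ge0.$$
The second inequality gives $-\langle\theta-w,q\rangle\le O(\alpha^2)$. Now $s\nabla\Psi(w)=-F-(\theta-w)$, and $s\le1$ is bounded away from zero. Hence
$$\Psi(w')-\Psi(w)\le-\|q\|^2/\alpha+O(\alpha\|\omega\|+\alpha^2).$$
If $L$ is a Lipschitz constant of $H(w)+w$, then
$$\begin{aligned}\|F(\theta')\|^2-\|F(\theta)\|^2&\le-2\alpha\|F\|^2+2L\|F\|\|q\|+O(\alpha\|\omega\|+\alpha^2)\\&\le-\alpha\|F\|^2+L^2\|q\|^2/\alpha+O(\alpha\|\omega\|+\alpha^2).\end{aligned}$$
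Thus $L^2\Psi+\|F\|^2$ decreases by at least $\alpha\|F\|^2$, up to summable errors. It follows that $\sum_k\alpha_k\|F(\tilde\theta_k)\|^2<\infty$.

Since $\sum_k\alpha_k=\infty$ and $F(\tilde\theta_k)$ changes by $O(\alpha_k)$ per step, we get $F(\tilde\theta_k)\to0$. The zero set is finite and the steps vanish, so $\tilde\theta_k$ converges to a single zero $\theta^\circ$.

**Step 4: Rate of TS.** By Lemma 4, $\mathbb R^D$ splits into the stable and unstable subspaces of $F'(\theta^\circ)$. Choose norms on them and $c>0$ such that, for small $\alpha$, the map $I+\alpha F'(\theta^\circ)$ contracts the first by $1-4c\alpha$ and expands the second by $1+4c\alpha$.

Let $p_k$ and $q_k$ be the norms of the two components of $\tilde\theta_k-\theta^\circ$. For large $k$, and with $\eta_k$ a suitable random multiple of $\varepsilon_k$,
$$p_{k+1}\le(1-4c\alpha_k)p_k+\alpha_k\big(c(p_k+q_k)+\eta_k\big),$$
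$$q_{k+1}\ge(1+4c\alpha_k)q_k-\alpha_k\big(c(p_k+q_k)+\eta_k\big).$$
So the increment of $q_k-p_k$ is at least $2\alpha_k(c(p_k+q_k)-\eta_k)$. Suppose that $c(q_k-p_k)>\eta_k$ at some large $k$. Since $\eta_k$ is decreasing, $q_k-p_k$ would never decrease again, which contradicts convergence. Therefore $cq_k\le cp_k+\eta_k$, and
$$p_{k+1}\le(1-2c\alpha_k)p_k+2\alpha_k\eta_k.$$
Because $\eta_k-\eta_{k+1}=o(\alpha_k\eta_k)$, induction gives $p_k=O(\eta_k)$. Then $q_k=O(\eta_k)$ as well, which proves (ii) for TS.

**Step 5: Convergence and rate of RS.** Take a nondegenerate zero $\theta^\circ$. There is $\delta>0$ such that, for all $\Gamma$ near $-2F'(\theta^\circ)^{-1}$,
$$\|\Gamma F(\theta)+2(\theta-\theta^\circ)\|\le\|\theta-\theta^\circ\|\quad\text{when }\|\theta-\theta^\circ\|\le\delta.$$
Start a trial within $\delta$ of $\theta^\circ$ with such a gain, freezing it outside the ball of radius $2\delta$. By (12), for large $k_0$, with probability at least $1/2$ both $\alpha_k\|\Gamma S_k\|$ and the error bound in (11) stay below $\delta$.

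On this event, put $n_k=\|\tilde\theta_k-\theta^\circ\|$. Induction shows that $n_k\le\delta$, that no freezing occurs, and that
$$n_{k+1}\le(1-\alpha_k)n_k+\alpha_k\|\omega_k\|.$$
Multiplying by $k+k_0$ and summing gives $n_k=O(k^{-1}\sum_{l<k}r_l)=O(r_k)$.

The parameter law has full support. For an untested trial, the variable
$$\Xi=\sup_{l<k}\|\theta[k]-\theta[l]\|_\infty/r_l$$
is therefore finite with positive probability. Choose $j_0$ with $\Pr(\Xi\le j_0)>0$. Each trial starts from the empty state with fresh parameters. So each trial $j\ge j_0$ that starts lasts forever with conditional probability at least $\Pr(\Xi\le j_0)$. The waits between trials are finite by Lemma 2. Hence there is a last trial, and its index has a geometric tail.

In the last trial, the test ensures that $\theta[k]$ has a limit $\theta_\infty$ with $\|\theta[k]-\theta_\infty\|_\infty\le jr_k$. Apply (11), using the cube of radius $jr_0$ about $\theta[0]$ as the bounded set. Since $\omega_k\to0$, $\sum\alpha_k=\infty$ and $\Gamma$ is invertible, $F(\theta_\infty)=0$. This proves (ii).

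**Step 6: Ergodicity.** The statement about time averages follows from (ii), the smoothness of $w\mapsto d_wf$, and Lemma 3. For RS, the lemma is applied to the last trial.

For total variation, fix $m$ and $y$. The variables $y[k]$ are tight, and $x[k]$ moves one unit per step. The weights used during the next $m$ epochs differ from $w[k]$ by $o(1)$ in probability. Therefore
$$\Pr(y[k+m]=y)-\mathsf E\,P^m_{w[k]}(y[k],y)\to0.$$
By continuity and tightness, $w[k]$ may be replaced here by $w_\infty$. For each $w$ and $y'$, Lemma 2 gives $\frac12(P_w^m+P_w^{m+1})(y',y)\to d_w(y)$. Let $k\to\infty$ and then $m\to\infty$, using tightness and dominated convergence. Scheffé's lemma yields (iii).

**Step 7: The limit.** For both algorithms, $\theta[k]$ tends to a zero of $F$. The projection inequality then gives
$$\langle H(w_\infty),w-w_\infty\rangle\le0\quad\text{for all }w\in K.\tag{13}$$

For RS, we adapt the argument of Tsitsiklis and Van Roy [20]. Put $E_w=\hat Q_w-Q_{w_\infty}$, $E=E_{w_\infty}$ and $V=E-\gamma P_{w_\infty}E$. In $L^2(d_{w_\infty})$, (13) gives $\langle E,V\rangle\le\langle E_w,V\rangle+\tau/2$. Since $P_{w_\infty}$ is nonexpansive in this space,
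$$(1-\gamma^2)\|E\|^2\le2\langle E,V\rangle-\|V\|^2\le2\langle E_w,V\rangle-\|V\|^2+\tau\le\|E_w\|^2+\tau.$$

For TS, (13) is the claimed stationarity. The function $\mathcal E$ is convex, and (10) gives $\nabla\mathcal E(w_\infty)=2\iota\nabla J(w_\infty)$. Together with (13), this proves the first inequality in (5).

For the second, we use the performance-difference argument [21]. Let $\tilde A$ be $A_{w_\infty}$ minus its $\pi_{w_\infty}$-mean at each state. Telescoping the regularized value function of $\pi_{w_\infty}$ along a trajectory of $\pi$ gives
$$J(\pi)-J(w_\infty)=\sum_y\sigma_\pi(y)\Big(\tilde A+\iota\log\frac{\pi}{\pi_{w_\infty}}\Big)(y)\ge\sum_y\sigma_\pi(y)\tilde A(y).$$
Since $\mathcal E(w_\infty)=\sum_y\sigma_{w_\infty}(y)\tilde A(y)^2$, the Cauchy–Schwarz inequality completes the proof. ∎

Step 5 uses only one nondegenerate zero. Whenever such a zero exists for $\zeta=0$, RS needs no tilt and solves the SARSA fixed-point problem on $K$ exactly.

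## IV. Non-Convergence of the Unmodified Algorithm

**Theorem 2.** *For every $\gamma\in(0,1)$ and $\iota>0$, there is a stabilizable two-server system with increasing convex costs and a basis satisfying Assumption 1 of [1], with the following property. Start SGS from the empty state, with steps $1/(k+k_0)$ and floor $w_l=1$. For an open set of initial weights,*
$$\Pr(w[k]\text{ does not converge})\ge1-B/k_0.$$

*Proof:* We construct a planar vector field with a trapping annulus, and then realize it approximately as the mean SGS update.

**Step 1: The field.** Choose $s>5$ so large that
$$b=s+2-\gamma(s+\tfrac52)>0,\qquad b'=s+\tfrac52-\gamma(s+2)>0.$$
Define the column vectors $\mathbf 1=(1,1)$, $v=(1,-1)$, $f=(2,1)$, and
$$\xi_a=(s,1)+e_a,\qquad\eta_a=(s,1)+\tfrac32e_a\qquad(a=1,2).$$
For $u\in\mathbb R^2$, put $p_1=1-p_2=(1+e^{v^Tu/\iota})^{-1}$ and $\bar\xi=\sum_ap_a\xi_a$. For $\kappa>0$, let
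$$A(p)=\sum_ap_a\big[\xi_a(\xi_a-\gamma\eta_a)^T+\eta_a(\eta_a-\gamma\bar\xi)^T\big],$$
$$\Phi(u)=\kappa\tanh\Big(\frac{v^Tu}{2\iota}\Big)f-A(p)u.$$
Each pair $\xi_a,\eta_a$ spans $\mathbb R^2$. By Young's and Jensen's inequalities,
$$u^TA(p)u\ge(1-\gamma)\sum_ap_a\big[(\xi_a^Tu)^2+(\eta_a^Tu)^2\big]\ge c\|u\|^2$$
for all $p$ and $u$, with $c>0$. Hence $\det A(p)>0$, and $\Phi$ points strictly inward on a large circle $\|u\|=R$.

Next, $A(p)\mathbf 1=\sum_ap_a(b\xi_a+b'\eta_a)$. Since $s>5$, every $\xi_a$ and $\eta_a$ has positive inner product with $(1,-2)$. The formula for the adjugate of a $2\times2$ matrix then gives
$$v^T\operatorname{adj}(A(p))f=-(1,-2)\,A(p)\mathbf 1<0.\tag{14}$$
At a zero of $\Phi$,
$$v^Tu=\kappa\tanh\big(v^Tu/(2\iota)\big)\,v^TA(p)^{-1}f.$$
By (14), this forces $v^Tu=0$, and then $u=0$.

Put $A_0=A(\frac12,\frac12)$. The Jacobian $\Phi'(0)=\frac{\kappa}{2\iota}fv^T-A_0$ has
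$$\operatorname{tr}\Phi'(0)=\frac\kappa{2\iota}-\operatorname{tr}A_0,\qquad\det\Phi'(0)=\det A_0-\frac\kappa{2\iota}v^T\operatorname{adj}(A_0)f>0.$$
Fix $\kappa>2\iota\operatorname{tr}A_0$. Both eigenvalues then have positive real part, so some $X\succ0$ solves $X\Phi'(0)+\Phi'(0)^TX=I$.

For small $\epsilon>0$, the field points strictly into the annulus
$$\mathcal A=\{u:u^TXu\ge\epsilon,\ \|u\|\le R\}$$
along both boundary curves, and it has no zero in $\mathcal A$. By compactness, there is $\delta\in(0,1)$ such that $\|\Phi\|\ge4\delta$ on $\mathcal A$ and
$$u+\alpha\big(\tfrac12\Phi(u)+\omega\big)\in\mathcal A\quad\text{for }u\in\mathcal A,\ 0\le\alpha\le\delta,\ \|\omega\|\le2\delta.\tag{15}$$

**Step 2: The queueing system.** Take $\lambda=1$, $\mu_1=\mu_2=M$ and $G=0$. Use one basis function per server, $\phi_1=s+\varphi$ and $\phi_2=1+\varphi$. Here $\varphi$ is smooth and increasing, with
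$$\varphi(0)=0,\quad\varphi(1)=1,\quad\varphi(2)=\tfrac32,\quad\varphi(t)=t^2\ \ (t\ge3).$$
Solve $\beta_a\xi_a+\beta_a'\eta_a=(-1)^a\kappa f$ for $\beta_a,\beta'_a$. Put $\ell_a=Lb+\beta_a$ and $\ell_a'=Lb'+\beta_a'$, which are positive for large $L$. Let $C(x)=C_1(x_1)+C_2(x_2)$, where
$$C_a(0)=0,\quad C_a(1)=\ell_a,\quad C_a(i)=M^2\ell_a'(i-1)^2\ \ (i\ge2).$$
For large $M$, these costs are increasing and convex. The basis functions are increasing and $O(C_a)$. Their first derivatives diverge, and their second and third derivatives are bounded. Thus Assumption 1 of [1] holds.

Fix $L$, and compute $h$ from (8) as $M\to\infty$, uniformly for $w$ in a compact set. In a nonempty state, an arrival has probability below $1/M$. The cycle length therefore satisfies $\Pr(T\ge2i)\le(4/M)^{i-1}$. The mean cost is $O(1)$ for $|x|\le2$, and $O(M|x|^2)$ otherwise. Visiting $|x|\ge3$ requires $T\ge6$. Hence $\mathsf ET\to2$, and the epochs $k\ge2$ contribute $O(1/M)$ to the expected sum of updates over a cycle.

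At epoch zero, action $a$ has feature $\xi_a$ and mean cost $\ell_a$. At epoch one, repeating $a$ has feature $\eta_a$ and mean cost tending to $\ell_a'$. The other action has feature $(s,1)+\mathbf 1$ and mean cost tending to zero.

For $w=L\mathbf 1+u$ with $u\in\mathcal A$, that other action has probability $O(e^{-L/(2\iota)})$, while the limiting mean updates are $O(L)$. Consequently,
$$\begin{aligned}\lim_{M\to\infty}2h(w)&=\sum_ap_a\Big[\xi_a\big(\ell_a+(\gamma\eta_a-\xi_a)^Tw\big)+\eta_a\big(\ell'_a+(\gamma\bar\xi-\eta_a)^Tw\big)\Big]+O(Le^{-L/(2\iota)})\\&=\Phi(u)+O(Le^{-L/(2\iota)}).\end{aligned}$$
Choose $L>R+2$ and then $M$ so large that $\|h(L\mathbf 1+u)-\frac12\Phi(u)\|\le\delta$ on $\mathcal A$. In particular, $h$ has no zero in $L\mathbf 1+\mathcal A$.

**Step 3: The iterates.** The box $K=L\mathbf 1+[-R-1,R+1]^2$ lies above the floor and satisfies our Assumption 1. Run (2) with $Y_k=\Delta_k\phi(y[k])$, $\Gamma=I$ and $\theta[0]\in L\mathbf 1+\mathcal A$, freezing on exit from $K$. As long as it stays in $K$, this recursion is exactly SGS.

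We may assume $k_0\ge1/\delta$. By (12), with probability at least $1-B/k_0$, both $\alpha_k\|S_k\|$ and the error bound in (11) stay below $\delta$. On this event, (11) and (15) show by induction that $\tilde\theta_k\in L\mathbf 1+\mathcal A$ and $\theta[k]\in K$ for all $k$.

If $w[k]$ converged on this event, $\tilde\theta_k$ would have the same limit. By (11), that limit would be a zero of $h$ in $L\mathbf 1+\mathcal A$, which is impossible. ∎

## V. Conclusions

Softmax routing with bounded weights and diverging marginal values attains the optimal queue-length exponent, however the weights move. Stability does not make semi-gradient SARSA converge. A centered trace, or finitely many restarts, gives convergence with rates at every temperature and stabilizable load.

The guarantees have limits. Both algorithms use a box and, in general, a small tilt. Their limits may be random, and they approximate the values of their own policies. We do not claim that they equal the least-squares fit of the optimal action value proposed in [1]. The rates are asymptotic, with constants that depend on the tilt, and the search in RS may be very long in high dimension. Finite-time bounds and extensions to general service networks remain open.
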